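\documentclass[12pt]{article}
\usepackage[margin=.8in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered, ruled]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\SetArgSty{textnormal}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Wass}{\mathcal W_2}
\newcommand{\V}{\mathcal V}
\newcommand{\Ch}{\mathcal C}

\title{Sampling through arbitrary barriers\\ under an unknown smooth envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of density evaluations needed to sample from a distribution on $\R^d$ whose modes are separated by barriers of arbitrary height and shape.
The unnormalized density is only assumed to be measurable, to lie below an envelope $e^{-V}$, and to retain a fraction $\delta$ of its mass.
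The envelope is unknown and cannot be evaluated.
We assume that $\|\nabla^2V\|\le1$ and that the normalized envelope has Gaussian concentration with constant $\kappa$, as it does when $\nabla^2V\succeq I/\kappa$.
We construct a multiscale sequential-proposal algorithm that, from an $M$-warm start, reaches total variation error $\varepsilon$ with at most
$\exp\{\kappa\log(2M/\delta\varepsilon)\,e^{C\sqrt{\log d}}\}$
evaluations.
For fixed parameters this is $\exp(d^{o(1)})$, whereas reversible sequential proposals with Gaussian increments can need $\exp(c\sqrt d)$ proposals to cross a single gap.
When $\kappa\ge2$, $\delta\le1/(4\kappa)$ and $\kappa\log(1/\delta)\le d$, a lower bound shows that the exponent is optimal up to a factor $d^{o(1)}$, for a $2$-warm start and error $1/4$.
Only evaluations are counted, and the computation between them is unrestricted.
\end{abstract}

\section{Introduction}
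A Markov chain Monte Carlo (MCMC) algorithm usually sees its target only through evaluations of an unnormalized density.
We consider a target on $\R^d$ with Lebesgue density
\[
\bar\pi(x):=\frac{\pi(x)}{Z},
\]
where $\pi$ can be evaluated at any chosen point and $Z$ is unknown.
If regions of high density are separated by regions where $\pi$ is very small or zero, a chain that makes local moves rarely passes between them.
Our question is how much such barriers must cost when $d$ is large.

One way to cross a barrier is to continue from a rejected proposal.
This is done in delayed rejection \citep{tierney1999}, in extra chance Hamiltonian Monte Carlo \citep{campos2015}, and in the skipping sampler \citep{moriarty2021}.
\citet{park2020} developed a general framework of sequential proposals, and showed on two-dimensional examples that it can carry a chain through regions of low density.
\citet{moriarty2021} observed that the gain from skipping generally fades in high dimensions.
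The reason is that a proposal long enough to cross a barrier also leaves the thin shell in which the mass lies.

Some structure is needed for any positive result, since sampling a general smooth density takes exponentially many queries in $d$ \citep{he2025}.
Most guarantees beyond log-concavity assume or imply an isoperimetric inequality for the target.
Examples are bounded perturbations of log-concave densities \citep{holley1987, applegate1991, belloni2015}, star-shaped sets \citep{chandrasekaran2010}, and the nonconvex sets of \citet{vempala2026}.
These results do not allow high barriers.
Guarantees that do allow them use other structure, such as a mixture of translates of one log-concave density \citep{ge2018}, or a bounded Hessian of the log density along the whole Ornstein--Uhlenbeck flow \citep{huang2024}.

Rejection sampling is indifferent to barriers.
If $\pi\le e^{-V}$ and $\pi$ retains a fraction $\delta$ of the mass of $e^{-V}$, it needs $1/\delta$ draws from the envelope on average.
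However, the envelope has to be supplied.
Methods that learn an envelope rely on log-concavity of the target in one dimension \citep{gilks1992}, or on kernel estimates whose cost is exponential in $d$ \citep{erraqabi2016}.

In this paper, we show that the \emph{existence} of a well-conditioned envelope is enough, given a warm start.
The target has the form $\pi=e^{-V-G}$, where $G$ is any measurable function with values in $[0,\infty]$, and only the sum $V+G$ is observed.
There need not be any region in which $\pi$ is smooth or agrees with the envelope.
Theorem~\ref{thm:main} gives an algorithm that uses $\exp\{\kappa\log(1/\delta)\,d^{o(1)}\}$ evaluations at constant warmness and accuracy, for $\delta\le1/2$, where $\kappa$ is the condition number of the envelope.
Proposition~\ref{prop:lower} shows that this exponent is optimal up to the factor $d^{o(1)}$ when $\kappa\ge2$, $\delta\le 1/(4\kappa)$ and $\kappa\log(1/\delta)\le d$.
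The theorem can be read as a one-sided form of the Holley--Stroock principle for query complexity: $G$ must be bounded below, but its size matters only through $\delta$.
We do not know of an earlier bound of the form $\exp(d^{o(1)})$ for this class, even for fixed $\kappa$ and $\delta$.
As in the recent work of \citet{openai2026} on log-concave targets, computation between queries is not charged.
Our bound is not polynomial, and the algorithm is not meant for practical use.

The algorithm builds each candidate from a sequence of proposals at decreasing scales.
Each proposal is drawn from a local model of the envelope.
When a proposal lands inside a barrier, where $\pi$ says nothing about $V$, the model for the next scale is fitted at a nearby point outside the barrier and translated.
The envelope is not identifiable, so the error of the models can grow from scale to scale.
The main step is to show that it grows by only a constant factor per step, however many scales the step spans.

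Several ingredients are known.
The outer chain is the proximal sampler \citep{lee2021, chen2022}, and the sequence of scales is a form of stochastic localization \citep{eldan2013}.
Unbiased weights are used as in pseudo-marginal methods \citep{andrieu2009}, and models are selected by pairwise tests as in \citet{birge1983}.
Low-degree approximation of sets in Gaussian space is due to \citet{klivans2008}, and was applied to unknown truncations of a Gaussian by \citet{kontonis2019}.

The paper is arranged as follows.
Section~\ref{sec:main} shows the limitation of Gaussian proposals and states the main results.
Section~\ref{sec:local} develops the local models.
Section~\ref{sec:algo} describes the algorithm and proves the main theorem.
Section~\ref{sec:conclusion} concludes, and the remaining proofs are in Appendices~\ref{app:overlap}--\ref{app:lower}.

\section{Sequential proposals across barriers}\label{sec:main}
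Throughout, $d\ge3$, $\gamma_t$ is the density of $\mathcal N(0,tI)$, and $\|\cdot\|$ is the operator norm for matrices.
The letter $C$ denotes an absolute constant whose value may change.

\subsection{Proposals with Gaussian increments}
We first quantify the difficulty for a very simple barrier.
The next result covers the sequential-proposal Metropolis algorithm of \citet{park2020} with isotropic Gaussian increments.
It also covers their bouncy particle sampler with straight trajectories and isotropic Gaussian velocities.

\begin{prop}\label{prop:gauss}
Let $X$ have the standard Gaussian law conditioned on $|x_1|\ge1$.
Let $Y_k=X+\sigma_k\xi_k$ for $1\le k\le n$, where $\sigma_k>0$ is fixed and each $\xi_k$ is standard Gaussian and independent of $X$.
Suppose that $X'\in\{X,Y_1,\dots,Y_n\}$ and that $(X,X')$ is exchangeable.
Then $\P(X_1X_1'<0)\le8n\,e^{-\sqrt d/10}$.
\end{prop}
\begin{proof}
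By exchangeability, the probability is at most $2\,\P(X_1X'_1<0,\ |X'|\le|X|)$.
If $\sigma_k\le d^{-1/4}$, the proposal $Y_k$ crosses the gap with probability at most $2e^{-2\sqrt d}$.
Otherwise we use that the density of $X$ is at most $4\gamma_1$, so that
\[
\P(|Y_k|\le|X|)\le4\,\E e^{-\sigma_k^2|\xi_k|^2/8}=4(1+\sigma_k^2/4)^{-d/2}\le4e^{-\sqrt d/10}.
\]
Summing over $k$ gives the claim.
\end{proof}

\subsection{Targets with an unknown envelope}
Let $\V$ be the set of $C^2$ functions $W$ on $\R^d$ with $\|\nabla^2W\|\le1$ everywhere.
The bound $1$ fixes the unit of length, which we assume is known.
Let $\kappa\ge1$ and $\delta\in(0,1]$.

\medskip
\noindent\textbf{Envelope condition.}
{\itshape
The function $\pi\ge0$ is measurable, and there is $V\in\V$ such that
\begin{equation}\label{eq:envelope}
\pi\le e^{-V}\qquad\text{and}\qquad Z\ge\delta\int e^{-V}dx.
\end{equation}
The probability measure $\nu\propto e^{-V}$ satisfies, for all $1$-Lipschitz $\varphi$ and all $s\in\R$,
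\begin{equation}\label{eq:conc}
\E_\nu\, e^{s(\varphi-\E_\nu\varphi)}\le e^{\kappa s^2/2}.
\end{equation}
}

Condition \eqref{eq:conc} follows from $\nabla^2V\succeq I/\kappa$, or more generally from a logarithmic Sobolev inequality with constant $\kappa$ \citep{bakry2014}.
Condition \eqref{eq:envelope} amounts to $\bar\pi\le\nu/\delta$, because constants can be added to $V$.
The target of Proposition~\ref{prop:gauss} satisfies the envelope condition with $\kappa=1$ and $\delta=1/4$.

The class is invariant under translations, so some initial information is needed.
A law is called \emph{$M$-warm} if its density is at most $M\bar\pi$.
Such a law may be confined to one mode.

\begin{theorem}\label{thm:main}
There is a randomized algorithm with the following property.
It is given $d,\kappa,\delta$, numbers $M\ge1$ and $\varepsilon\in(0,1)$, a starting point, and an oracle for the values of $\pi$.
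If $\pi$ satisfies the envelope condition and the starting point has an $M$-warm law, then the law of the output is within total variation distance $\varepsilon$ of $\bar\pi$.
On every run, the number of evaluations of $\pi$ is at most
\[
\exp\Big\{\kappa\,\log\Big(\frac{2M}{\delta\varepsilon}\Big)\,e^{C\sqrt{\log d}}\Big\}.
\]
No bound is claimed on the computation between evaluations.
\end{theorem}

The following lower bound is proved in Appendix~\ref{app:lower} by hiding a second mode in a random direction.

\begin{prop}\label{prop:lower}
Let $\kappa\ge2$ and $\delta\le1/(4\kappa)$.
Suppose that an algorithm makes at most $n$ evaluations and reaches total variation error $1/4$ from every $2$-warm start, for every target satisfying the envelope condition with a Gaussian envelope.
Then
\[
n+1\ge\tfrac1{12}\exp\big(\tfrac1{128}\min\{2\kappa\log(1/\delta),\,d\}\big).
\]
\end{prop}

In particular, take $\kappa$ and $\delta$ as in Proposition~\ref{prop:lower}, with $\kappa\log(1/\delta)=d^a$ for a fixed $a\in(0,1]$.
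The optimal number of evaluations for $M=2$ and $\varepsilon=1/4$ is then $\exp(d^{\,a+o(1)})$.

\section{Local models of the envelope}\label{sec:local}
\subsection{Windows and depth}
For a potential $U$, write $U_t:=-\log(e^{-U}*\gamma_t)$ and $U_0:=U$.
If $\|\nabla^2U\|\le\beta$ and $\beta t<1$, the Brascamp--Lieb and Cram\'er--Rao inequalities give $\|\nabla^2U_t\|\le\beta/(1-\beta t)$.

For $0<\tau\le1/8$, a \emph{$\tau$-window} centered at $y$ is a probability measure
\[
N(dz)\propto e^{-U(z)}\gamma_\tau(z-y)\,dz\qquad\text{with }\|\nabla^2U\|\le2.
\]
We use the same letter for a measure and its density.
A $\tau$-window is $(2\tau)^{-1}$-strongly log-concave.
It therefore satisfies the logarithmic Sobolev and transport inequalities \citep{bakry2014}
\begin{equation}\label{eq:lsi}
\KL(\mu\|N)\le\tau\int\Big|\nabla\log\frac{d\mu}{dN}\Big|^2d\mu,\qquad \Wass(\mu,N)^2\le4\tau\,\KL(\mu\|N),
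\end{equation}
where $\Wass$ is the quadratic Wasserstein distance.
By the theorem of \citet{caffarelli2000}, $N$ is the image of the standard Gaussian under a $\sqrt{2\tau}$-Lipschitz bijection $\Phi$, the Brenier map.
In particular it has Poincar\'e constant at most $2\tau$, and satisfies \eqref{eq:conc} with $2\tau$ in place of $\kappa$.

Let $\pi_t:=\pi*\gamma_t$ and $\pi_0:=\pi$.
For $0\le h<t\le1/8$ and $W\in\V$, define the probability measures
\[
N^W_{y,t,h}(dz):=e^{W_t(y)-W_h(z)}\gamma_{t-h}(z-y)\,dz,\qquad
Q_{y,t,h}(dz):=\frac{\pi_h(z)\gamma_{t-h}(z-y)}{\pi_t(y)}\,dz.
\]
The first is a $(t-h)$-window.
We call
\[
G_t(y):=-\log\pi_t(y)-V_t(y)\ge0
\]
the \emph{depth} of $y$ at scale $t$.
The algorithm does not know it.
The density of $Q_{y,t,h}$ with respect to $N^V_{y,t,h}$ is $e^{G_t(y)-G_h(z)}$.
Hence, for $p\ge0$,
\begin{equation}\label{eq:depth}
Q_{y,t,h}\le e^{G_t(y)}N^V_{y,t,h},\qquad Q_{y,t,h}\{G_h>G_t(y)+p\}\le e^{-p}.
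\end{equation}
Also, $t\nabla G_t(y)$ is the difference between the means of $N^V_{y,t,0}$ and $Q_{y,t,0}$.
By \eqref{eq:lsi} and \eqref{eq:depth}, its norm is at most $\sqrt{4tG_t(y)}$.
Thus
\begin{equation}\label{eq:lip}
\sqrt{G_t}\ \text{ is }t^{-1/2}\text{-Lipschitz for }0<t\le1/8.
\end{equation}

\subsection{Levels and covers}
The algorithm has levels $j=0,\dots,J$.
We put
\begin{gather*}
\eta:=e^{-\sqrt{\log d}},\qquad J:=\lceil\sqrt{\log d}\,\rceil,\qquad H_j:=T\eta^j\ \ (j\le J),\qquad H_{J+1}:=0,\\
K_0:=C_0\big\{\kappa\log(2M/\delta\varepsilon)+\log d\big\},\qquad K_j:=A^jK_0,\qquad \Gamma^2:=C_\Gamma d^2K_J.
\end{gather*}
Here $T\le1/8$, $A$, $C_\Gamma$ and $C_0$ are absolute constants that are fixed in Section~\ref{sec:charts}.
Note that $T/d^2\le H_J\le T/d$.
Level $j$ proposes a point at scale $H_{j+1}$ from a point at scale at most $H_j$, and it tolerates depth $K_j$.
When $j$ is fixed we write
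\[
H=H_j,\qquad h=H_{j+1},\qquad K=K_j,
\]
and we drop $h$ from $N^W_{y,t,h}$ and $Q_{y,t,h}$.

For $a\ge1$, we say that a probability measure $P$ \emph{$a$-covers} $P'$ if
\begin{equation}\label{eq:cover}
P'(E)\le e^{ap}P(E)+e^{-p}\qquad\text{for all Borel }E\text{ and all }p\ge K.
\end{equation}
By integrating over level sets, \eqref{eq:cover} extends to functions with values in $[0,1]$.
Taking $E=\{dP'/dP>2e^{ap}\}$, and then integrating the tail, gives
\begin{equation}\label{eq:tail}
P'\{dP'/dP>2e^{ap}\}\le2e^{-p}\quad(p\ge K),\qquad \KL(P'\|P)\le4aK.
\end{equation}
Covers can be composed.
If $P$ $a$-covers $P'$ and $P'$ $b$-covers $P''$, then $P$ covers $P''$ with constant $2b+a(2b+2)$.
To see this, use the second cover with $2p$ and the first with $(2b+2)p$.

The first lemma is the reason why errors grow by only a constant factor per level.
It says that two windows which share some mass must cover each other.
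No dimension or ratio of scales enters the bound.

\begin{lemma}\label{lem:overlap}
Let $N$ and $N'$ be $\tau$-windows with the same center, and let $a\ge1$.
Suppose that some probability measure $\mu$ has $\KL(\mu\|N)\le aK$ and $\KL(\mu\|N')\le aK$.
Then $N'$ $(Ca)$-covers $N$.
\end{lemma}

\subsection{Fitting a model and finding anchors}
The next two lemmas use
\[
n_0:=\big\lceil\exp(C\eta^{-1}K_J\log^3d)\big\rceil
\]
independent samples from an unknown law $\mu$, and no evaluations of $\pi$.
The constant in $n_0$ is chosen after all the other absolute constants.
In both lemmas $h+\Gamma^{-2}\le t\le H$.

Lemma~\ref{lem:fit} replaces a rough model of the envelope by one whose quality does not depend on the rough one.
This prevents errors from accumulating within a level.

\begin{lemma}\label{lem:fit}
There is an absolute constant $A_0$ with the following property.
Let $a\ge1$, $T\le1/(64\sqrt a)$ and $\Gamma^2\ge64aK$.
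Suppose that $\mu\le2e^KN^V_{y,t}$, and that a known $\tau$-window $\lambda$, with $\tau\le H$, $a$-covers $N^V_{y,t}$.
Then a function $\hat V\in\V$ can be selected from the samples such that, with probability at least $1-e^{-2K}$, the window $N^{\hat V}_{y,t}$ $A_0$-covers $N^V_{y,t}$.
\end{lemma}

We take $A_0$ at least as large as the constant in Lemma~\ref{lem:overlap}.
Most points drawn from a model may lie deep inside barriers.
Lemma~\ref{lem:anchor} assigns to almost every such point a nearby point of small depth, which we call its \emph{anchor}.

\begin{lemma}\label{lem:anchor}
Let $j<J$.
Suppose that $G_t(y)\le K$, that $\mu\le2Q_{y,t}$, and that a known window $\hat N=N^{\hat V}_{y,t}$ $A_0$-covers $N^V_{y,t}$.
Then $\hat N$ $A_2$-covers $\mu$, where $A_2$ depends only on $A_0$.
Let $p=A_4K$ for an absolute constant $A_4\ge A_2+1$.
A Markov kernel $\mathcal A$ can be selected from the samples such that, with probability at least $1-e^{-2K}$, the following holds.
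If $Y\sim\hat N$ and $Y^\circ\sim\mathcal A(Y,\cdot)$, then
\[
\P\big(G_h(Y^\circ)>18p\ \text{ or }\ |Y^\circ-Y|>2\sqrt p\,\big)\le12e^{-p}.
\]
\end{lemma}

The three lemmas are proved in Appendices~\ref{app:overlap}--\ref{app:anchor}.

\section{A multiscale sequential-proposal algorithm}\label{sec:algo}
\subsection{Charts}\label{sec:charts}
We fix the constants in the following order.
Let $A_1$ be the constant obtained by composing three $A_0$-covers and a $1$-cover.
Put
\[
T=\frac1{64\sqrt{A_1}},\qquad A_3=5A_1+5,\qquad A_4=\max\{3A_3+3,\ 4A_2+4\},\qquad A=25A_4.
\]
Then take $C_\Gamma$ large, and finally $C_0$ large.

A \emph{chart} $\Ch$ of level $j$ has a center $y$, a scale $t\in[h+\Gamma^{-2},H]$, and a model $\hat V\in\V$.
We write $\hat N=N^{\hat V}_{y,t}$, and call the chart \emph{full} if $t=H$.
If $j<J$, the chart also has a \emph{descent}.
This is a randomized procedure that takes a point and returns a full chart of level $j+1$.
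The chart is \emph{valid} if the following conditions hold.
\begin{enumerate}
\item[(V1)] $\hat N$ $A_0$-covers $N^V_{y,t}$.
\item[(V2)] If $j<J$ and $Y\sim\hat N$, then with probability at least $1-e^{-A_3K}$ the descent from $Y$ returns a valid chart centered within distance $\frac12\sqrt{K_{j+1}}$ of $Y$.
\end{enumerate}
A \emph{request} is a pair $(y',t')$ with $t'\in[h+\Gamma^{-2},H]$.
It is \emph{admissible} for the chart if $|y'-y|\le\sqrt K$, $G_{t'}(y')\le K$, and either $t'=t$ or
\begin{equation}\label{eq:grow}
\Big|\frac1{t'-h}-\frac1{t-h}\Big|\le\Gamma^{-2}\quad\text{and}\quad|\nabla V_h(y')|\le\Gamma.
\end{equation}
Validity and admissibility are used only in the analysis.
The algorithm never checks them.

\subsection{Drawing and accepting proposals}
The function \texttt{Draw} in Algorithm~\ref{alg:draw} makes one proposal at each of the levels $j,\dots,J$.
The function \texttt{Sample} repeats it until the required number of acceptable candidates has been found.
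We put $D:=12A_1K_J$.

\begin{algorithm}[t]
\SetKwProg{Fn}{Function}{}{end}
\Fn{\texttt{Draw}$(\Ch,y',t')$}{
Draw $Y\sim\hat N$ and set $Y'\gets Y+y'-y$\\
Set $\omega\gets\gamma_{t'-h}(Y'-y')/\hat N(Y)$\\
\textbf{if} $j=J$ \textbf{then return} $(x,w)=(Y',\,\omega\,\pi(Y'))$\\
Run the descent of $\Ch$ from $Y$ to obtain a chart $\Ch'$\\
Set $(x,w')\gets\texttt{Draw}(\Ch',Y',h)$ and \textbf{return} $(x,w)=(x,\,\omega w')$
}
\Fn{\texttt{Sample}$(\Ch,y',t',n)$}{
Let $\hat m$ be the mean of the weights $w$ from $\lceil e^{D+4K}\rceil$ calls of $\texttt{Draw}(\Ch,y',t')$\\
\For{$i\gets1$ \KwTo $n$}{
Call $\texttt{Draw}(\Ch,y',t')$ and draw $\Lambda\sim\text{unif}(0,1)$, repeating until $\Lambda<w/(2e^D\hat m)$\\
Give up after $\lceil e^{D+3K}(\log n+2K)\rceil$ attempts\\
Record $x$, $Y'$ and $\Ch'$ from the accepted call
}
}
\caption{Sequential proposals from a chart $\Ch$ of level $j$}\label{alg:draw}
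\end{algorithm}

Every window has a positive density.
Induction on the level therefore shows that, for every chart, valid or not,
\begin{equation}\label{eq:unbiased}
\E[w\,\varphi(x)]=\int\varphi(x)\,\pi(x)\gamma_{t'}(x-y')\,dx\qquad\text{for all measurable }\varphi\ge0.
\end{equation}
Put $m:=\pi_{t'}(y')=\E w$, and let $\P^*:=(w/m)\,\P$ be the size-biased law of one call of \texttt{Draw}.
Under $\P^*$ we have $x\sim Q_{y',t',0}$.
For $j<J$, applying \eqref{eq:unbiased} to $\Ch'$ gives $\E[w\mid Y,\Ch']=\omega\,\pi_h(Y')$, which does not depend on $\Ch'$.
So under $\P^*$, the point $Y'$ has law $Q_{y',t'}$, the descent has its usual conditional law given $Y$, and the inner call has its own size-biased law.

\begin{prop}\label{prop:draw}
Let $\Ch$ be valid and $(y',t')$ admissible, and let $\lambda$ be the law of $Y'$ under $\P$.
\begin{enumerate}
\item[(i)] $\lambda$ $A_1$-covers both $N^V_{y',t'}$ and $Q_{y',t'}$.
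\item[(ii)] If $j<J$, then with $\P^*$-probability at least $1-3e^{-5K}$ the chart $\Ch'$ is valid and $(Y',h)$ is admissible for it.
\item[(iii)] $\P^*(w>e^Dm)\le e^{-4K}$.
\item[(iv)] Outside an event of probability $3e^{-2K}$, the output of \texttt{Sample} coincides with $n$ conditionally independent calls given $\hat m$, whose common law is at most $(1-e^{-4K})^{-1}\P^*$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Let $u=y'-y$, $\tau=t-h$ and $\tau'=t'-h$.
By (V1), $\lambda$ $A_0$-covers the translate of $N^V_{y,t}$ by $u$.
This translate is the $\tau$-window centered at $y'$ with potential $V_h(\cdot-u)$.
By \eqref{eq:lsi}, the divergence of $N^V_{y',t}$ from it is at most $4\tau|u|^2\le K$.
Lemma~\ref{lem:overlap}, with $\mu=N^V_{y',t}$, shows that the translate $A_0$-covers $N^V_{y',t}$.

Suppose that $t'\neq t$.
Then $N^V_{y',t'}$ is also a $\tau$-window centered at $y'$, with potential $V_h(z)+\frac12(1/\tau'-1/\tau)|z-y'|^2$.
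Strong log-concavity and \eqref{eq:grow} give
\begin{equation}\label{eq:second}
\int|z-y'|^2\,N^V_{y',t'}(dz)\le8\tau'^2\Gamma^2+4\tau'd\le\Gamma^2.
\end{equation}
Hence $\KL(N^V_{y',t'}\|N^V_{y',t})\le\tau\Gamma^{-4}\Gamma^2\le K$, and $N^V_{y',t}$ $A_0$-covers $N^V_{y',t'}$.
Finally, $N^V_{y',t'}$ $1$-covers $Q_{y',t'}$ by \eqref{eq:depth}.
Composing these covers proves (i).

(ii) Apply \eqref{eq:cover} with $p=5K$ to the conditional probability that the descent fails in the sense of (V2).
This failure has $\P^*$-probability at most $e^{5A_1K-A_3K}+e^{-5K}=2e^{-5K}$.
By \eqref{eq:depth}, $\P^*(G_h(Y')>6K)\le e^{-5K}$.
Outside these events, $Y'$ has depth at most $K_{j+1}$, and its distance from the center of $\Ch'$ is at most $\sqrt K+\frac12\sqrt{K_{j+1}}\le\sqrt{K_{j+1}}$.

(iii) We have
\[
\frac wm=\frac{dQ_{y',t'}}{d\lambda}(Y')\cdot\frac{w'}{\pi_h(Y')},
\]
where the second factor is absent if $j=J$.
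By \eqref{eq:tail}, the first factor is at most $e^{6A_1K}$ outside an event of $\P^*$-probability $2e^{-5K}$.
Using (ii) and induction, we get $w/m\le\exp(6A_1\sum_{i\ge j}K_i)\le e^D$ outside an event of $\P^*$-probability $\sum_{i\ge j}5e^{-5K_i}\le e^{-4K}$.

(iv) Markov's inequality gives $\P(\hat m>e^{2K}m)\le e^{-2K}$.
By (iii), the variable $w\mathbf 1\{w\le e^Dm\}$ has mean at least $(1-e^{-4K})m$ and second moment at most $e^Dm^2$.
Chebyshev's inequality then gives $\P(\hat m<m/2)\le e^{-2K}$.
Suppose that $m/2\le\hat m\le e^{2K}m$.
The law of an accepted call is proportional to $\min(w,2e^D\hat m)\,\P$.
This measure is at most $m\P^*$ and has mass at least $(1-e^{-4K})m$, which gives the stated domination.
Each attempt succeeds with probability at least $e^{-D-3K}$, so the function gives up with probability at most $e^{-2K}$.
\end{proof}

\subsection{Moving a chart}
Algorithm~\ref{alg:move} builds a chart at a requested center and scale.
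Its descent carries a stored chart of the next level to the neighborhood of a given point $Y$.
It follows an arc in the Gaussian coordinates of the model, and refits the stored chart at an anchor of each point on the arc.
The arc may run through barriers, but the anchors stay outside them.

\begin{algorithm}[t]
\SetKwProg{Fn}{Function}{}{end}
\Fn{\texttt{Move}$(\Ch,y',t')$}{
Call $\texttt{Sample}(\Ch,y',t',2n_0+1)$\\
Select $\hat V$ by Lemma~\ref{lem:fit} from the first $n_0$ points $Y'$, using the law $\lambda$ of Proposition~\ref{prop:draw}\\
\If{$j<J$}{
Let $\Phi$ be the Brenier map of $N^{\hat V}_{y',t'}$\\
Select $\mathcal A$ by Lemma~\ref{lem:anchor} from the next $n_0$ points $Y'$\\
Let $z$ and $\Ch'$ be the point $Y'$ and the chart from the last accepted call\\
Store $z$, $\Phi$, $\mathcal A$ and $\Ch_z\gets\texttt{Move}(\Ch',z,h)$
}
\textbf{return} the chart with center $y'$, scale $t'$, model $\hat V$ and descent \texttt{Descend}
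}
\Fn{\texttt{Descend}$(Y)$}{
Set $\Ch'\gets\Ch_z$\\
\For{$i\gets0$ \KwTo $d$}{
Set $\theta_i\gets(i/d)\arccos0$ and $Y_i\gets\Phi\big(\Phi^{-1}(z)\cos\theta_i+\Phi^{-1}(Y)\sin\theta_i\big)$\\
Draw $Y_i^\circ\sim\mathcal A(Y_i,\cdot)$ and set $\Ch'\gets\texttt{Move}(\Ch',Y_i^\circ,h)$
}
\textbf{return} $\Ch'$
}
\caption{Moving a chart $\Ch$ of level $j$}\label{alg:move}
\end{algorithm}

A step may be impossible to complete, for instance when \texttt{Sample} gives up.
In that case \texttt{Move} returns a default chart with the requested center and scale.
A default chart has model $0$, and its descent returns a full default chart centered at its argument.

\begin{prop}\label{prop:move}
If $\Ch$ is valid and $(y',t')$ is admissible, then $\texttt{Move}(\Ch,y',t')$ is valid with probability at least $1-e^{-K}$.
\end{prop}

A chart of level $0$ can be grown from a single point of the target by following a Brownian path from fine scales to coarse ones.
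This gives the next result.
Propositions~\ref{prop:move} and \ref{prop:posterior} are proved in Appendix~\ref{app:move}.

\begin{prop}\label{prop:posterior}
Let $P$ be the Markov kernel that draws $y\sim\mathcal N(x,TI)$ and then $x'\sim Q_{y,T,0}$.
There is a kernel $\tilde P$ that can be simulated with at most $\exp(K_0e^{C\sqrt{\log d}})$ evaluations of $\pi$, such that
\[
\int\|\tilde P(x,\cdot)-P(x,\cdot)\|_{\mathrm{TV}}\,\bar\pi(x)\,dx\le e^{-K_0/2}.
\]
\end{prop}

\subsection{Convergence of the outer chain}
The algorithm of Theorem~\ref{thm:main} runs the lazy kernel $(I+\tilde P)/2$.
The ideal kernel $P$ is a two-block Gibbs sampler, so it is reversible with respect to $\bar\pi$.
We now show that barriers cannot make its conductance too small.
This is the only place where \eqref{eq:conc} is used.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $s=\varepsilon/(4M)$ and $B=\log(2/\delta s)$, and let $S$ be a Borel set with $s\le\bar\pi(S)\le1-s$.
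Let $G^S_T$ be the depth of the density $\pi\mathbf 1_S$ with respect to the same envelope, and let $\nu_T=\nu*\gamma_T$.
We have $\E_{\nu_T}e^{-G^S_T}\ge\delta s$, and hence $\nu_T(G^S_T\le B)\ge e^{-B}$.

The measure $\nu_T$ satisfies \eqref{eq:conc} with constant $\kappa+T$, and $\sqrt{G^S_T}$ is $T^{-1/2}$-Lipschitz by \eqref{eq:lip}.
The lower tail bound shows that its mean is at most $C\sqrt{\kappa B}$.
The upper tail bound then gives $\nu_T(G^S_T\le C\kappa B)\ge3/4$.
The same holds for $S^c$.
Since $\pi_T\le e^{-V_T}$ and $Z\le\int e^{-V}$,
\[
\int_SP(x,S^c)\,\bar\pi(x)\,dx
=\frac1Z\int\frac{(\pi\mathbf 1_S)_T\,(\pi\mathbf 1_{S^c})_T}{\pi_T}\,dy
\ge\E_{\nu_T}e^{-G^S_T-G^{S^c}_T}\ge e^{-C\kappa B}=:\phi.
\]
So the lazy kernel $(I+P)/2$ has $s$-conductance at least $\phi$.
By \citet{lovasz1993}, a lazy reversible chain with $s$-conductance at least $\phi$ and an $M$-warm start has total variation error at most $Ms+M(1-\phi^2/2)^n$ after $n$ steps.
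This is at most $\varepsilon/2$ for $n=\lceil2\phi^{-2}\log(4M/\varepsilon)\rceil$.

The ideal chain remains $M$-warm at every step.
By Proposition~\ref{prop:posterior}, it can be coupled with the simulated chain so that they differ within $n$ steps with probability at most $nMe^{-K_0/2}$.
Since $B\le3\log(2M/\delta\varepsilon)$, this is at most $\varepsilon/2$ when $C_0$ is large, and then also $n\le e^{K_0}$.
The total number of evaluations is at most $\exp(K_0e^{C\sqrt{\log d}})$.
The definition of $K_0$ gives the stated bound after enlarging $C$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For a target under a well-conditioned envelope, the height and shape of the barriers do not govern the number of evaluations needed from a warm start.
In the range of Proposition~\ref{prop:lower} with $\kappa\log(1/\delta)\le d$, the logarithm of the optimal number is $\kappa\log(1/\delta)$ up to a factor $d^{o(1)}$.
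The algorithm needs no access to the envelope and no regularity of the target.

The factor $e^{C\sqrt{\log d}}$ balances two costs.
The tolerated depth grows like $A^J$ with the number of levels, while the logarithm of the sample size within a level grows like $1/\eta$.
We have not shown that this factor is necessary, and a bound polynomial in $d$ for fixed $\kappa$ and $\delta$ remains open.
It is also open whether the model selection can be made computationally efficient, and whether a similar result holds for constant $\delta$ when the envelope is an arbitrary log-concave function.

\appendix
\section{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}
Let $y$ be the common center, and let $U$ and $U'$ be the two potentials.
For a law $\rho$, let $P_\rho$ be the law of a Brownian motion $(X_s)_{s\le\tau}$ from $y$, reweighted by a function of $X_\tau$ so that $X_\tau\sim\rho$.
Under $P_N$ the process has drift $b_s=-\nabla U_{\tau-s}(X_s)$.
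Under $P_{N'}$ it has drift $b'_s=-\nabla U'_{\tau-s}(X_s)$.
Let $v_s$ be the drift under $P_\mu$.
F\"ollmer's entropy formula \citep[see][]{lehec2013} gives
\[
\KL(\mu\|N)=\KL(P_\mu\|P_N)=\frac12\,\E_{P_\mu}\int_0^\tau|v_s-b_s|^2ds,
\]
and likewise for $N'$.
Put $g_s=|\nabla U_{\tau-s}-\nabla U'_{\tau-s}|$.
Then
\begin{equation}\label{eq:energy}
\E_{P_\mu}\int_0^\tau g_s(X_s)^2ds\le8aK.
\end{equation}

Both smoothed potentials have Hessian norm at most $4$, so $g_s$ is $8$-Lipschitz.
Let $N_s$ and $\mu_s$ be the laws of $X_s$ under $P_N$ and $P_\mu$.
The law $N_s\propto e^{-U_{\tau-s}}\gamma_s(\cdot-y)$ is $(2\tau)^{-1}$-strongly log-concave, and $\KL(\mu_s\|N_s)\le aK$.
The transport inequality gives $\E_{N_s}g_s\le\E_{\mu_s}g_s+C\sqrt{aK}$.
Gaussian concentration then gives, for $p\ge K$,
\[
\|g_s\|_{L^{2p}(N_s)}\le\E_{\mu_s}g_s+C\sqrt{ap}.
\]
Let $\Theta=\int_0^\tau g_s(X_s)^2ds$.
By Minkowski's inequality and \eqref{eq:energy}, $\|\Theta\|_{L^p(P_N)}\le Cap$.

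Under $P_N$, It\^o's formula gives
\[
\log\frac{dN}{dN'}(X_\tau)=\int_0^\tau\langle b_s-b'_s,dB_s\rangle+\frac\Theta2,
\]
where $B$ is a Brownian motion.
By the Burkholder--Davis--Gundy inequality, the stochastic integral has $L^p$ norm at most $C\sqrt p\,\|\Theta\|_{L^p}^{1/2}$.
The left side therefore has $L^p$ norm at most $Cap$.
Markov's inequality yields $N\{\log(dN/dN')>eCap\}\le e^{-p}$, which implies \eqref{eq:cover}.\qed

\section{Proof of Lemma~\ref{lem:fit}}\label{app:fit}
We first show that the smoothed potentials form a small class, and then select from a net of this class.
Norms of tensors are Hilbert--Schmidt norms.

\paragraph{Derivative bounds.}
We claim that for $W\in\V$, $0<h\le1/8$ and $i\ge1$,
\begin{equation}\label{eq:deriv}
|\nabla^{i+1}W_h(z)|\le\sqrt d\;i!\,(2/h)^{i/2}\qquad\text{for all }z.
\end{equation}
Let $\rho=N^W_{z,h,0}$, with cumulant generating function $\Psi$, and let $\varphi=\partial_lW$ for a coordinate $l$.
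Then
\[
\partial_lW_h(z+h\theta)=\E_\rho\big[\varphi(x)\,e^{\langle\theta,x\rangle-\Psi(\theta)}\big].
\]
For a symmetric tensor $S$ of order $i$, define the Appell polynomial
\[
F_S(x)=\langle S,\nabla_\theta^i\rangle\, e^{\langle\theta,x\rangle-\Psi(\theta)}\big|_{\theta=0}.
\]
We have $\E_\rho\nabla_x^ke^{\langle\theta,x\rangle-\Psi(\theta)}=\theta^{\otimes k}$.
Hence $\E_\rho\nabla^kF_S=0$ for $0\le k<i$, while $\nabla^iF_S=i!\,S$.
Applying the Poincar\'e inequality $i$ times, as in \citet{bobkov2019}, gives $\|F_S\|_{L^2(\rho)}\le(2h)^{i/2}\,i!\,|S|$.
The function $\varphi$ is $1$-Lipschitz, so its variance is at most $2h\le1$.
Thus
\[
|\langle S,\nabla^i\partial_lW_h(z)\rangle|=h^{-i}\,|\mathrm{Cov}_\rho(\varphi,F_S)|\le i!\,(2/h)^{i/2}|S|.
\]
Taking the supremum over $S$ and summing the squares over $l$ proves \eqref{eq:deriv}.

\paragraph{A finite net.}
Write $N=N^V_{y,t}$, and define the known class
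\[
\V_0=\big\{W\in\V:\ \big|\E_\lambda[\nabla W_h(z)+(z-y)/(t-h)]\big|\le\Gamma^3\big\}.
\]
By \eqref{eq:lsi} and \eqref{eq:tail}, $\Wass(N,\lambda)^2\le16TaK$.
For $W=V$, the function in brackets has mean zero under $N$ and is $2\Gamma^2$-Lipschitz.
Hence $V\in\V_0$.

Let $\|\cdot\|_\lambda$ denote the $L^2(\lambda)$ norm.
Call two elements $W,W'$ of $\V_0$ separated if $g=\nabla W_h-\nabla W'_h$ has $\|g\|_\lambda>4$.
We bound the size of a separated family.

Suppose first that $j<J$, so that $h=\eta H$.
Put $k=\lceil\log_2d\rceil$, $q=\lceil16k^2/\eta\rceil$ and $r=\sqrt{2H/q}$.
Let $\Pi$ be the orthogonal projection, acting on each entry, onto polynomials of degree less than $q$ in the Gaussian coordinates of $\lambda$.
The Brenier map is $\sqrt{2H}$-Lipschitz, so the Hermite expansion gives
\[
\|F\|_\lambda\le\|\Pi F\|_\lambda+r\|\nabla F\|_\lambda
\]
for smooth tensor-valued $F$.
By \eqref{eq:deriv}, $r^i\|\nabla^ig\|_\lambda\le2\sqrt d\,2^{-i}$ for $1\le i\le k$.
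Iterating $k$ times, we obtain
\begin{equation}\label{eq:net}
\|g\|_\lambda\le\sum_{i=0}^{k-1}r^i\|\Pi\nabla^ig\|_\lambda+3.
\end{equation}
If $j=J$, then $h=0$ and $H\le1/d$.
The Poincar\'e inequality gives \eqref{eq:net} directly, with $k=1$ and with $\Pi$ equal to the mean.

In both cases, the sum in \eqref{eq:net} is a norm of the image of $g$ in a space of dimension at most $\exp(C\eta^{-1}\log^3d)$.
In this norm, separated elements are more than $1$ apart, and $\V_0$ has diameter at most $2\Gamma^3+C\sqrt d$.
By comparison of volumes, a maximal separated family $\mathcal F$ satisfies
\[
\log|\mathcal F|\le\exp(C\eta^{-1}\log^3d)\log\Gamma.
\]

By maximality, some $W^*\in\mathcal F$ has $\|\nabla W^*_h-\nabla V_h\|_\lambda\le4$.
This difference is $4$-Lipschitz.
Writing $N^*=N^{W^*}_{y,t}$ and using \eqref{eq:lsi},
\[
\KL(N\|N^*)\le T\big(4+4\Wass(N,\lambda)\big)^2\le32T+512T^2aK\le K.
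\]
By Lemma~\ref{lem:overlap} and $\mu\le2e^KN$, the window $N^*$ $C_1$-covers $\mu$.
Here $C_1$ is an absolute constant that does not depend on $a$.

\paragraph{Selection.}
For $W,W'\in\mathcal F$, let $E_{W,W'}=\{N^{W'}_{y,t}>e^{(C_1+1)K}N^W_{y,t}\}$.
Select as $\hat V$ any $W\in\mathcal F$ such that each set $E_{W,W'}$ contains at most a tenth of the samples.
By Hoeffding's inequality and the choice of $n_0$, with probability at least $1-e^{-2K}$ all these empirical frequencies are within $1/20$ of their $\mu$-probabilities.
Assume that this is the case.

We have $N^*(E_{W^*,W'})\le e^{-(C_1+1)K}$, and hence $\mu(E_{W^*,W'})\le2e^{-K}\le1/20$.
So $W^*$ is eligible, and a selection exists.
The selected function satisfies $\mu(E_{\hat V,W^*})\le3/20$.
By \eqref{eq:tail}, $\mu\{d\mu/dN^*>2e^{C_1K}\}\le1/20$.
Condition $\mu$ on the complement of these two sets, which has mass at least $4/5$.
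The resulting law has density at most $3e^{(2C_1+1)K}$ with respect to both $N^{\hat V}_{y,t}$ and $N$.
Lemma~\ref{lem:overlap} completes the proof, with a constant $A_0$ that depends only on $C_1$.\qed

\section{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}
By \eqref{eq:depth}, $\mu\le2e^KN^V_{y,t}$.
The first claim follows by composing covers.
For the rest we work in the Gaussian coordinates of $\hat N$, and identify sets and measures through its Brenier map $\Phi$.
By \eqref{eq:lip}, the function $\varphi=\sqrt{G_h}\circ\Phi$ is $\sqrt{2/\eta}$-Lipschitz.
Put
\[
b=\sqrt{2p},\qquad q=(A_2+2)p,\qquad \theta^2=\frac{p\eta}{4q},\qquad k=\lceil2q/\theta^2\rceil\le CK/\eta.
\]
By \eqref{eq:depth}, $\mu(\varphi>b)\le2e^{K-2p}\le e^{-p}$.

\paragraph{A polynomial separates shallow points from deep ones.}
Let $\xi,\xi'$ be independent standard Gaussian vectors, and let $\xi_s=\xi\cos s+\xi'\sin s$.
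For each $s$, the derivative $\dot\xi_s$ is standard Gaussian and independent of $\xi_s$.
Write $\varphi(\xi_\theta)-\varphi(\xi)=\int_0^\theta\langle\nabla\varphi(\xi_s),\dot\xi_s\rangle\,ds$.
Jensen's inequality, used as in \citet{pisier1986}, shows that this difference is sub-Gaussian with variance parameter $2\theta^2/\eta$.
Hence
\[
\P\big(|\varphi(\xi_\theta)-\varphi(\xi)|\ge b\big)\le2e^{-2q}.
\]
Let $\psi(\xi)=\P(\varphi(\xi_\theta)>2b\mid\xi)$.
The last display gives
\[
\E[\psi;\ \varphi\le b]+\E[1-\psi;\ \varphi>3b]\le2e^{-2q}.
\]
The function $\psi$ is an indicator smoothed by the Ornstein--Uhlenbeck operator.
Its Hermite expansion $\psi_k$ up to degree $k$ therefore has $L^2$ error at most $\cos^k\theta\le e^{-q}$.
Let $E_0=\{\psi_k>1/2\}$.
Markov's and Chebyshev's inequalities give
\begin{equation}\label{eq:sep}
\hat N(E_0\cap\{\varphi\le b\})+\hat N(E_0^c\cap\{\varphi>3b\})\le24e^{-2q}\le e^{-q}.
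\end{equation}
Since $\hat N$ $A_2$-covers $\mu$, it follows that $\mu(E_0)\le e^{-p}+e^{A_2p-q}+e^{-p}\le3e^{-p}$.

\paragraph{A known law on shallow points.}
Let $\mathcal E$ be the class of sets $\{F>0\}$, where $F$ is a polynomial of degree at most $k$.
Its Vapnik--Chervonenkis dimension is at most $(d+1)^k$.
Let $\mu_n$ be the empirical law of the $n_0$ samples.
With probability at least $1-e^{-2K}$, we have $|\mu_n(E)-\mu(E)|\le e^{-p}$ for all $E\in\mathcal E$ \citep{devroye2001}.
Assume that this is the case.

Select a probability measure $\hat\mu\le e^p\hat N$ such that
\[
\hat\mu(E)\le2\mu_n(E)+2e^{-p}\qquad\text{for all }E\in\mathcal E.
\]
Such a measure exists: by \eqref{eq:tail}, we may take $\mu$ conditioned on $\{d\mu/d\hat N\le2e^{A_2K}\}$.
For any selection we have $\hat\mu(E_0)\le10e^{-p}$.
Then \eqref{eq:sep} gives
\[
\hat\mu(G_h>18p)=\hat\mu(\varphi>3b)\le10e^{-p}+e^{p-q}\le11e^{-p}.
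\]

\paragraph{The coupling.}
We return to the original coordinates.
Let $E$ be a closed set with $\hat\mu(E)>e^{-p}$, so that $\hat N(E)\ge e^{-2p}$.
By Gaussian concentration for $\hat N$, its closed $2\sqrt p$-neighborhood $E'$ has $\hat N(E')\ge1-e^{-p}$.
Hence $\hat\mu(E)\le\hat N(E')+e^{-p}$ for every closed $E$.
By the theorem of \citet{strassen1965}, there is a coupling of $Y\sim\hat N$ and $Y^\circ\sim\hat\mu$ with $\P(|Y-Y^\circ|>2\sqrt p)\le e^{-p}$.
Both laws are known to the algorithm.
We let $\mathcal A$ be the conditional law of $Y^\circ$ given $Y$.\qed

\section{Proofs of Propositions~\ref{prop:move} and \ref{prop:posterior}}\label{app:move}
\begin{proof}[Proof of Proposition~\ref{prop:move}]
We use downward induction on $j$.
By Proposition~\ref{prop:draw}(iv), at the cost of probability $3e^{-2K}$ we may treat the accepted calls as independent, with law at most $2\P^*$.
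The points $Y'$ then have a law $\mu\le2Q_{y',t'}\le2e^KN^V_{y',t'}$.
By Proposition~\ref{prop:draw}(i), Lemma~\ref{lem:fit} applies with $a=A_1$.
So the new window $\hat N=N^{\hat V}_{y',t'}$ satisfies (V1), except with probability $e^{-2K}$.
This settles the case $j=J$.

Let $j<J$ and $p=A_4K$, so that $K_{j+1}=25p$.
The conclusion of Lemma~\ref{lem:anchor} holds except with probability $e^{-2K}$.
By Proposition~\ref{prop:draw}(ii) and the induction hypothesis, $\Ch_z$ is valid except with probability $6e^{-5K}+e^{-K_{j+1}}$.

Call a run of \texttt{Descend} \emph{regular} if, for all relevant $i$,
\[
G_h(Y_i^\circ)\le18p,\qquad|Y_i^\circ-Y_i|\le2\sqrt p,\qquad|Y_{i+1}-Y_i|\le\sqrt p.
\]
Suppose for the moment that $z$ and $Y$ are independent draws from $\hat N$.
Then each $Y_i$ has law $\hat N$.
The vector $\Phi^{-1}(Y_{i+1})-\Phi^{-1}(Y_i)$ is centered Gaussian with covariance at most $(2/d)^2I$, and $\Phi$ is $\frac12$-Lipschitz.
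So each bound on $|Y_{i+1}-Y_i|$ fails with probability at most $e^{-p}$.
With Lemma~\ref{lem:anchor}, the run is irregular with probability at most $13(d+1)e^{-p}$.

Let $E$ be the set of $z$ for which the run is irregular with conditional probability greater than $e^{-p/3}$.
Markov's inequality gives $\hat N(E)\le13(d+1)e^{-2p/3}\le e^{-p/2}$.
The actual point $z$ has law $\mu$ and is independent of $\hat V$ and $\mathcal A$.
Since $\hat N$ $A_2$-covers $\mu$,
\[
\mu(E)\le e^{2A_2K-p/2}+e^{-2K}\le2e^{-2K}.
\]

Now suppose that $z\notin E$ and that $\Ch_z$ is valid.
We have $Y_0=z$ and $Y_d=Y$.
In a regular run, consecutive centers are at distance at most $5\sqrt p=\sqrt{K_{j+1}}$, and the anchors have depth at most $K_{j+1}$.
So all $d+1$ requests are admissible, and the last center is within $2\sqrt p\le\frac12\sqrt{K_{j+1}}$ of $Y$.
By the induction hypothesis, for $Y\sim\hat N$ the descent fails with probability at most
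\[
e^{-p/3}+(d+1)e^{-K_{j+1}}\le e^{-A_3K}.
\]
This is (V2).
The exceptional probabilities add up to at most $e^{-K}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:posterior}]
\emph{Construction.}
Let $(y_t)_{0\le t\le T}$ be a Brownian motion started at $x$.
For $j=J,J-1,\dots,0$, we build a full chart of level $j$ centered at $y_{H_j}$.
Choose times $t_0=h+\Gamma^{-2}<t_1<\dots<t_l=H$ such that $1/(t_i-h)$ decreases by at most $\Gamma^{-2}$ at each step, with $l\le\Gamma^4$.
Start from the chart with center $y_{t_0}$, scale $t_0$ and model $0$.
If $j<J$, its descent always returns the full chart of level $j+1$ already built at $y_h$.
Apply \texttt{Move} with the requests $(y_{t_i},t_i)$ for $i=1,\dots,l$.
With the final chart $\Ch$ of level $0$, call $\texttt{Sample}(\Ch,y_T,T,1)$ and output the accepted point $x'$.
If \texttt{Sample} gives up, output $x$.
This defines $\tilde P$.

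\emph{The path is well behaved.}
Let $x\sim\bar\pi$.
The density of $y_t$ is at most $e^{-G_t}\nu_t/\delta$, where $\nu_t=\nu*\gamma_t$.
Hence $\P(G_t(y_t)>K_0)\le e^{-K_0}/\delta$.
The increments of the path between consecutive times in $h,t_0,\dots,t_l$ have covariance at most $\Gamma^{-2}I$.
Each has norm at most $1$, except with probability $e^{-K_0}$.

For the gradient, integrate the inequality $V_h(z-v)\le V_h(z)-\langle v,\nabla V_h(z)\rangle+|v|^2$ after exponentiating.
This gives $\E_{\nu_h}e^{\langle v,\nabla V_h\rangle}\le e^{|v|^2}$.
Averaging over $v\sim\mathcal N(0,I/4)$ gives $\E_{\nu_h}e^{|\nabla V_h|^2/8}\le2^{d/2}$.
So $|\nabla V_h(y_h)|^2\le8(d+K_0)$, except with probability $e^{-K_0}/\delta$.
Also $|y_{t_i}-y_h|\le C\sqrt{d+K_0}$, except with probability $e^{-K_0}$.
On these events, $|\nabla V_h(y_{t_i})|\le\Gamma$.
When all the bounds above hold, every request is admissible.

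\emph{The starting charts are valid.}
The starting model is $\hat N=\mathcal N(y_{t_0},\Gamma^{-2}I)$.
By \eqref{eq:lsi} and the first inequality in \eqref{eq:second},
\[
\KL(N^V_{y_{t_0},t_0}\|\hat N)\le\Gamma^{-2}\int|\nabla V_h|^2\,dN^V_{y_{t_0},t_0}\le C\le K.
\]
So (V1) follows from Lemma~\ref{lem:overlap}.
If $C_\Gamma$ is large, a point $Y\sim\hat N$ is within distance $1$ of $y_{t_0}$, and hence within distance $2$ of $y_h$, except with probability $e^{-A_3K}$.
So (V2) holds whenever the chart of level $j+1$ is valid.

\emph{Accuracy.}
By Proposition~\ref{prop:move} and a union bound, the final chart is valid and $(y_T,T)$ is admissible for it, except with probability $C(J+1)\Gamma^4e^{-K_0}/\delta$.
On this event, Proposition~\ref{prop:draw}(iv) shows that the conditional law of $x'$ is within total variation distance $4e^{-2K_0}$ of $Q_{y_T,T,0}$.
Since $\log\Gamma\le C(\log d+\log K_0)$, the total error is at most $e^{-K_0/2}$ when $C_0$ is large.

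\emph{Cost.}
Each call of \texttt{Sample} makes at most $n_*=\exp(C\eta^{-1}K_J\log^3d)$ calls of \texttt{Draw}.
Let $c_j$ bound the number of evaluations made by \texttt{Draw}, \texttt{Sample} or \texttt{Move} at level $j$, whether or not the chart is valid.
A descent calls \texttt{Move} at the next level at most $d+1$ times, and it does not use earlier charts of its own level.
Hence we can take $c_J=n_*$ and $c_j=n_*(d+3)\,c_{j+1}$.
The construction makes at most $(J+1)\Gamma^4+1$ such calls.
The logarithm of its cost is therefore at most
\[
C(J+1)\,\eta^{-1}A^JK_0\log^3d\le K_0\,e^{C\sqrt{\log d}}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Let $R^2=\min\{2\kappa\log(1/\delta),d\}$.
The claim is trivial if $R^2<16$, so assume that $R^2\ge16$.
For a unit vector $\theta$, put
\[
S_\theta=\{x:\ \langle\theta,x\rangle\ge R/2,\ |x|\le4\sqrt d\},\qquad
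\pi_\theta(x)=\gamma_1(x)+\gamma_1(x-R\theta)\mathbf 1_{S_\theta}(x).
\]
Let $\nu_\theta$ be the density of $\mathcal N(R\theta/2,\ I+(\kappa-1)\theta\theta^T)$.
Its potential has Hessian between $I/\kappa$ and $I$.
Maximizing the ratio of Gaussian densities along $\theta$ gives
\[
\pi_\theta\le2\sqrt\kappa\;e^{R^2/(8(\kappa-1))}\,\nu_\theta\le\nu_\theta/\delta.
\]
Since $1\le\int\pi_\theta\le2$, the envelope condition holds, and $\gamma_1$ is a $2$-warm start for every $\theta$.
Moreover, $\bar\pi_\theta(S_\theta)\ge\frac12(1-e^{-R^2/8}-\frac19)>\frac13$.
The algorithm must therefore output a point of $S_\theta$ with probability at least $1/12$.

Now let $\theta$ be uniform on the sphere, and run the algorithm with the oracle $\gamma_1$ in place of $\pi_\theta$.
Its queries and its output are then independent of $\theta$.
By the usual bound on spherical caps, each fixed point belongs to $S_\theta$ with probability at most $e^{-R^2/128}$.
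The two oracles agree outside $S_\theta$, so the two runs coincide until a query falls in $S_\theta$.
The true run thus outputs a point of $S_\theta$ with probability at most $(n+1)e^{-R^2/128}$.
Comparing this with $1/12$ proves the claim.\qed

\end{document}
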